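# Near-Sharp Volatility Bounds for Multi-Period Electricity Markets with Heterogeneous, Weakly Dissipative On/Off Assets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many loads that bid into local electricity markets can only be on or off, and simulations show that such loads can synchronize through the price. Stability conditions derived for divisible consumption do not cover them. This paper bounds the long-run price and power volatility of a finite, noise-free on/off market from every initial state. Up to a rounding term, the normalized volatility is $O(n^{-1/2}(1+\log n)^{3/2})$, where $n$ is an effective number of duty cycles that differ by more than the dissipation rate. The constant depends on neither the number of loads nor the gain of the price feedback. We assume a fixed affine supply curve with feeder headroom, comparable bid slopes, duty cycles away from 0 and 1, small dissipation rates and load shares, and no lockout or hard state limits. A lower bound for every lossless population under these assumptions shows that the order $n^{-1/2}$ cannot be improved. We also show that dissipative loads with distinct but close duty cycles can remain synchronized forever.

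## I. Introduction

Local electricity markets allow distributed energy resources (DERs) to be coordinated without direct control. In the double auctions used in residential demonstration projects [1], [2], each appliance converts its energy state into a bid price, and it runs during the next period if the bid exceeds the clearing price. The price determines the next states, and the states determine the next price.

This feedback raises the question of market stability. Volatility under real-time pricing was analyzed with aggregate demand models in [3]. Zhao and Zhang [4] included the dynamics and bids of the individual DERs. They obtained contraction conditions for one DER and, through a decoupled approximation, for many. Consumption in their model is divisible. The oscillations that helped motivate their study, however, were observed by Nazir and Hiskens [5] in simulations of on/off loads. These were examined further in [6] through a continuous relaxation and a Markov bin model, where guaranteeing stability is described as a remaining challenge.

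Heterogeneity is widely expected to damp such oscillations. Its effect on the mixing of uncoupled randomized loads is studied in [7]. Kasis and Lestas [8] show that the aggregate variance of many freely cycling loads with incommensurate periods is small. For smooth mean-field oscillators, global stability is known at weak coupling [9], and global inhibition has been observed to reduce low-frequency fluctuations in model neurons [10]. None of these results applies to an auction, where the coupling is discontinuous and may be strong. We are not aware of an earlier bound on the volatility of an on/off market, in terms of its heterogeneity, that holds from every initial state.

In this paper, we prove such a bound. We use the scalar DER dynamics of [4] with two admissible consumption levels, nonlinear bids and a feeder limit. The supply curve is constant in time, and lockout and hard state limits are not modeled. Under Assumption 1 below, the long-run mean deviation of the aggregate power, as a fraction of the installed capacity, is at most

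$$C\,\frac{(1+\log n)^{3/2}}{(1+K)\sqrt n}+Cp .$$

Here $K$ is the gain of the price feedback, $p$ is the share of the largest DER, and $n$ measures the diversity of the duty cycles. A corresponding bound holds for the price. The first term is optimal in both $n$ and $K$, apart from the logarithm. No diversity in the bid slopes is needed.

The key observation is that switching a DER on moves its normalized state by exactly one unit. The fractional part of the state, which we call the phase, therefore feels the price only through dissipation. This is familiar for a single sigma-delta modulator [11], [12]. We show that the volatility of the whole market is controlled by how unevenly the phases are distributed, uniformly in $K$. We then show that the price disturbs the phases too little to keep a diverse population aligned.

Section II describes the market and defines its volatility. Section III proves the upper and lower bounds. Section IV gives examples, and Section V concludes.

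**Notation:** We write $z_\pm=\max\{\pm z,0\}$ and $\mathrm e(z)=\exp(2\pi\mathrm i z)$, and $\|z\|$ is the distance from $z$ to $\mathbb Z$. An arc is an interval of $\mathbb R/\mathbb Z$. For a sequence $f$, let $\Delta f(t)=f(t)-f(t-1)$ and $\langle f\rangle=\limsup_{T\to\infty}T^{-1}\sum_{t=1}^Tf(t)$. An omitted time argument is $t$. The positive constants $c,C,C_1,C_2$, and those implied by $\lesssim$, depend only on the numbers $\kappa$ and $\Gamma$ of Assumption 1.

## II. Problem Formulation

This section describes the bidding and clearing rules and then defines the stability measure.

### A. Market Structure

There are $m$ DERs. The energy state of the $i$th DER obeys

$$x_i(t)=a_ix_i(t-1)+d_i(t),\qquad d_i(t)=\underline d_i+P_iu_i(t),\qquad u_i(t)\in\{0,1\},$$

where $P_i>0$ and $a_i\in(0,1]$. A negative $\underline d_i$ represents a steady drain. The dissipation rate is $\epsilon_i=1-a_i$, and the DER is *lossless* if $\epsilon_i=0$.

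In period $t$ the DER bids the price $\pi_i(x_i(t-1))$, where $\pi_i$ is a decreasing bijection of $\mathbb R$. For example, the quadratic utility of [4] with $r_i<0$ gives

$$\pi_i(x)=r_ix+c_i-q_i(\underline d_i+P_i/2).$$

The curvature $q_i$, which stabilizes the divisible market, now only shifts the bid.

The coordinator selects a price $\lambda(t)$ and a supply $y(t)$. Bids above the price are accepted ($u_i=1$) and bids below it are rejected. Moreover,

$$\lambda\ge\beta_1y+\beta_2,\qquad y\le\bar y,\qquad \Big|\sum_id_i-y\Big|\le\max_iP_i,$$

with equality in at least one of the first two relations. Here $\beta_1\ge0$, $\beta_2$ is the base price, and $\bar y\le\infty$ is the feeder limit. If $\bar y>\sum_i\underline d_i$, such a clearing is obtained by intersecting the demand staircase with the supply curve and rounding the marginal bid. Our results hold for any rule for rounding and breaking ties.

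### B. Market Stability

An on/off DER keeps cycling, so we measure fluctuations about a reference point. Under a constant price $\lambda$, a cycling DER moves in a band of width $P_i$ centered at

$$x_i^*(\lambda)=a_i\pi_i^{-1}(\lambda)+\underline d_i+P_i/2 .$$

Holding the state at this center takes the consumption $\epsilon_ix_i^*(\lambda)$. The reference price $\lambda^*$ is the unique solution of $\lambda=\beta_1\sum_i\epsilon_ix_i^*(\lambda)+\beta_2$. The nominal *duty cycle* and the *share* of the $i$th DER are

$$w_i=\frac{\epsilon_ix_i^*(\lambda^*)-\underline d_i}{P_i},\qquad p_i=\frac{P_i}{P},\qquad P=\sum_kP_k .$$

The share of a set of DERs is the sum of their shares. Let $p=\max_ip_i$, $s(t)=\sum_ip_iu_i(t)$ and $s^*=\sum_ip_iw_i$.

For a price scale $\gamma>0$, define

$$\xi_i=\frac{x_i-x_i^*(\lambda^*)}{P_i},\qquad \tau=\gamma(\lambda^*-\lambda),\qquad h_i(\tau)=\frac{x_i^*(\lambda^*-\tau/\gamma)-x_i^*(\lambda^*)}{P_i}.$$

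Write $y=\sum_i\underline d_i+Pg$ and $\bar y=\sum_i\underline d_i+PF$, and let $K=\gamma\beta_1P$. Substitution gives the closed-loop system

$$\xi_i(t)=a_i\xi_i(t-1)+u_i(t)-w_i,\tag{1}$$

$$u_i(t)=1\Rightarrow \xi_i(t)\le h_i(\tau(t))+\tfrac12,\qquad u_i(t)=0\Rightarrow \xi_i(t)\ge h_i(\tau(t))-\tfrac12,\tag{2}$$

$$\tau\le K(s^*-g),\qquad g\le F,\qquad |s-g|\le p,\tag{3}$$

again with equality in at least one of the first two relations of (3). Note that $h_i(0)=0$.

**Assumption 1.** For some $\kappa\in(0,1/8]$, $\Gamma\ge1$ and $\epsilon>0$:

1. $w_i\in[2\kappa,1-2\kappa]$ for all $i$, and $F\ge s^*+2\kappa$.
2. The scale $\gamma$ is such that all difference quotients of all $h_i$ lie in $[1,\Gamma]$.
3. $\epsilon_i\le\epsilon$ for all $i$, $\max\{\epsilon,p\}\le\epsilon_0$, and $K\max\{\epsilon,p\}\le1$.

The constant $\epsilon_0=\epsilon_0(\kappa,\Gamma)\le\kappa$ is fixed after Lemma 1. Assumption 1 is in force throughout. The gain $K$ is large when the supply curve is steep or the bid prices vary little with the state.

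The *volatility* of a trajectory combines its power and price deviations:

$$\mathcal V=\big\langle(1+K)|s-s^*|+|\tau|\big\rangle .$$

**Definition 1.** For real $n\ge1$, the population is *$n$-diverse* if, for every integer $1\le j\le\sqrt n$ and every closed arc $I$ of length $\epsilon$, the DERs with $jw_i\in I\pmod 1$ have share at most $1/n$.

Thus no large group shares a cycling frequency, or a low harmonic of it, to within $\epsilon$. The definition implies $p\le1/n$. Covering the circle by arcs shows that it also implies $\epsilon\le2/n$.

## III. Stability Analysis

We first confine the states to a bounded region. We then bound the volatility by the discrepancy of the phases, and the discrepancy by the diversity. Lower bounds come last.

Besides $|s-g|\le p$, the upper bound uses only the following consequences of (3):

$$\tau(g-s^*)\le0,\qquad K|g-s^*|\le|\tau|,\qquad |g-s^*|\ge\min\Big\{2\kappa,\frac{|\tau|}{1+K}\Big\}.\tag{4}$$

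They are immediate if $\tau=K(s^*-g)$. Otherwise $g=F\ge s^*+2\kappa$, and they hold again. Relations (1), (2) and (4) keep their form when the signs of $\xi_i$ and $\tau$ are reversed and on is exchanged with off. We use this symmetry repeatedly.

### A. Closed-loop DER Dynamics

Let $W=\sum_ip_i\xi_i$. By (1),

$$\Delta W=s-s^*-\sum_ip_i\epsilon_i\xi_i(t-1).\tag{5}$$

The first lemma needs no diversity. Its first step is a drift argument of the kind used in max-weight scheduling [13].

**Lemma 1.** *There is $A=A(\kappa,\Gamma)\ge1$ such that every trajectory satisfies $|\tau(t)|\le A$ and $\max_i|\xi_i(t)|\le A$ for all large $t$.*

*Proof.* Of the smallness conditions we use only $\epsilon,p\le\kappa$ and $(1+K)\max\{\epsilon,p\}\le2$.

If $\tau>0$, then $s\le s^*+p\le1-\kappa$. So a share of at least $\kappa$ is off, and these DERs have $\xi_i\ge\tau-\frac12$. By symmetry,

$$|\tau|\le\tfrac12+\kappa^{-1}\sum_ip_i|\xi_i|.\tag{6}$$

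*Step 1: the trajectory is bounded.* Let $\Phi_i(\xi)=2\int_0^\xi h_i^{-1}$. This function is convex and lies between $\xi^2/\Gamma$ and $\xi^2$. Put

$$H=\sum_ip_i\Phi_i(\xi_i),\qquad S=\sum_ip_i|\xi_i-h_i(\tau)|,\qquad z_i=h_i^{-1}(\xi_i)-\tau .$$

By (2), $z_i\le\frac12$ for a DER that is on and $z_i\ge-\frac12$ for one that is off. Hence $z_i(u_i-w_i)\le\frac12-2\kappa|z_i|$. Convexity and $\Phi_i(a_i\xi)\le\Phi_i(\xi)$ now give

$$\Delta H\le2\sum_ip_i(z_i+\tau)(u_i-w_i)\le1-\frac{4\kappa}{\Gamma}S+2\tau(s-s^*).$$

By (4), $\tau(s-s^*)\le-|\tau|(|g-s^*|-p)$. This is nonpositive if $|\tau|\ge2$, and at most $2p$ otherwise. Therefore

$$\Delta H\le3-4\kappa S/\Gamma .\tag{7}$$

If $|\tau|\ge(1+K)/\kappa$, then $\tau(s-s^*)\le-\kappa|\tau|$ and $\Delta H<0$. Thus $H$ can increase only in periods when $S$ and $|\tau|$ are below fixed bounds. Since $\sum_ip_i|\xi_i|\le S+\Gamma|\tau|$, the trajectory is bounded.

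Let $R=1+\limsup_t\max_i|\xi_i(t)|$. We consider only times so large that $|\xi_i|\le R$ and, by (1), $\epsilon_i|\xi_i|\le1$.

*Step 2: $H$ decreases when the population is spread out.* Let $\bar h=\sum_ip_ih_i$, $b=\bar h^{-1}(W)$ and $\eta_i=\xi_i-h_i(b)$. Define

$$H_0(W)=2\int_0^W\bar h^{-1}=\sum_ip_i\Phi_i(h_i(b)),\qquad G=H-H_0(W).$$

Since $\sum_ip_i\eta_i=0$, we have $G=2\sum_ip_i\int_{h_i(b)}^{\xi_i}(h_i^{-1}-b)$. Consequently

$$\Gamma^{-1}\sum_ip_i\eta_i^2\le G\le\sum_ip_i\eta_i^2 .$$

The numbers $h_i(\tau)-h_i(b)$ have a common sign, so $\sum_ip_i|\eta_i|\le S+|\bar h(\tau)-W|\le2S$. Also $|\eta_i|\le(1+\Gamma)R$, so $G\lesssim RS$. By (7), there is $C_1$ such that $G\ge C_1R$ implies $\Delta H\le-1$.

*Step 3: otherwise a large $|W|$ decreases.* Suppose that $G<C_1R$ and $W\ge C_2\sqrt R$. Since $b\ge W/\Gamma$, we can choose $C_2$ so that $b\ge16$ and $\rho:=4\Gamma G/b^2\le\kappa/8$. Put

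$$\alpha=\min\Big\{\kappa,\frac b{8(1+K)}\Big\}\ge p .$$

Call a DER exceptional if $|\eta_i|>b/2$. The exceptional DERs have share at most $\rho$, and all others satisfy $\xi_i\ge h_i(b/2)$. If one of the others is on, then $\tau\ge b/4$ by (2), and $s-s^*\le p-2\alpha\le-\alpha$ by (4). If none is on, then $s\le\rho$, and again $s-s^*\le-\alpha$.

By (1), only exceptional DERs can have $\xi_i(t-1)<0$. For these, $\xi_i(t-1)_-\le2(1+|\eta_i|)\le8\eta_i^2/b$. Hence

$$-\sum_ip_i\epsilon_i\xi_i(t-1)\le\min\{\rho,\,2\epsilon b\rho\}\le\alpha/2 .$$

By (5), $\Delta W\le-\alpha/2$. So $H_0(W)$ decreases by at least $b\alpha\ge\kappa/(1+K)$. The case $W\le-C_2\sqrt R$ is symmetric.

*Step 4: conclusion.* Let $\mathcal L=\max\{H_0(W),H-C_1R\}$. The second entry attains the maximum exactly when $G\ge C_1R$. Steps 2 and 3, with $H_0(W)\le W^2$, give

$$\mathcal L(t)\le\max\big\{C_2^2R,\ \mathcal L(t-1)-\kappa/(1+K)\big\}.$$

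Thus eventually $H\lesssim R$, and $|\tau|\lesssim\sqrt R$ by (6). A DER that is on then has $\xi_i\le C\sqrt R$, while one that is off has $\xi_i(t)\le\xi_i(t-1)_+-2\kappa$. Hence $\limsup_t\xi_i(t)\le C\sqrt R$. By symmetry $R\le1+C\sqrt R$, which gives $R\lesssim1$. ∎

We fix $\epsilon_0=\kappa/A$. Long-run averages ignore finitely many periods, so we may assume that the bounds of Lemma 1 hold at all times considered. Since $\Delta\xi_i=u_i-w_i-\epsilon_i\xi_i(t-1)$,

$$u_i=1\Rightarrow\Delta\xi_i\ge\kappa,\qquad u_i=0\Rightarrow\Delta\xi_i\le-\kappa.\tag{8}$$

### B. Phases and Volatility

The *phase* of a DER is $\xi_i \bmod 1$. Write $\xi_i=N_i+\psi_i$, where $N_i$ is the nearest integer, with ties rounded toward zero. Define

$$M_\pm=\sum_ip_i(N_i)_\pm,\qquad M=M_++M_-,\qquad \Psi=\sum_ip_i\psi_i ,$$

so that $W=M_+-M_-+\Psi$.

The *discrepancy* of points $z_i\in\mathbb R/\mathbb Z$ with weights $\omega_i\ge0$ is

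$$\sup_I\Big|\sum_{z_i\in I}\omega_i-|I|\sum_i\omega_i\Big|,$$

where $I$ ranges over all arcs. Let $\delta(t)$ be the larger of the discrepancies of the phases with weights $p_i$ and with weights $p_i\epsilon_i/\epsilon$. Writing $\psi_i=-\frac12+\int_{-1/2}^{1/2}\mathbf 1\{\psi_i>z\}\,dz$ shows that $|\sum_i\omega_i\psi_i|$ is at most the discrepancy. This is a case of Koksma's inequality [14]. In particular,

$$|\Psi|\le\delta,\qquad \Big|\sum_ip_i\epsilon_i\psi_i\Big|\le\epsilon\delta .\tag{9}$$

The next lemma is in the spirit of $L^1$ estimates for order-preserving conservative maps [15].

**Lemma 2.** *Let $E=|\Delta M_+|+|\Delta M_-|+|g-s^*|+\delta$. Then $\langle E\rangle\lesssim\langle\delta\rangle+\epsilon+p$.*

*Proof.* By (5) and (9),

$$g-s^*=\Delta M_+-\Delta M_-+r,\qquad |r|\le\delta(t)+\delta(t-1)+A\epsilon+p .$$

By (4) and symmetry, we may suppose that $\tau\le0$ and $g\ge s^*$. A DER that is on then has $N_i\le0$, and a DER that is off moves down. So no $(N_i)_+$ increases, and $\Delta M_+\le0$. It follows that

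$$\Delta M=-2|\Delta M_+|-|g-s^*|+r,\qquad |\Delta M_-|\le|\Delta M_+|+|g-s^*|+|r| .$$

Therefore $E\le-2\Delta M+3|r|+\delta$. Averaging proves the claim, since $M$ is bounded. ∎

To obtain the price bound and the factor $1+K$, we need more. The following proof shows that a price deviation cannot vanish or change sign abruptly unless $E$ is comparably large.

**Lemma 3.** *Every trajectory satisfies $\mathcal V+\langle M\rangle\lesssim\langle\delta\rangle+\epsilon+(1+K)p$.*

*Proof.* Let $J=\lceil A/\kappa\rceil$, and put

$$\tau^*_\pm(t)=\max_{0\le k\le J}\tau_\pm(t-k),\qquad E^*(t)=\sum_{k=0}^JE(t-k).$$

*Step 1: recent prices bound $M_\pm$.* If a DER was on in one of the periods $t-J,\dots,t$, it has only moved down since the last such period. If it was off in all of them, then $\xi_i(t)\le0$ by (8). Together with (2) and symmetry, this gives

$$-\tfrac12-\Gamma\tau_-^*\le\xi_i\le\tfrac12+\Gamma\tau_+^* .\tag{10}$$

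The DERs with $N_i>0$ thus have share at most $\Gamma\tau_+^*+\delta$, and similarly for $N_i<0$. Since $|N_i|\le A+1$,

$$M_\pm\lesssim\tau^*_\pm+\delta .\tag{11}$$

*Step 2: price deviations persist.* We claim that

$$\tau_\pm(t)\lesssim M_\pm(t)+E(t),\qquad \tau_\pm(t)\lesssim\tau_\pm(t+1)+E(t)+E(t+1).\tag{12}$$

By symmetry it suffices to treat $\tau(t)>0$. Let $b=\min\{\tau(t),\kappa\}$, so that $\tau(t)\lesssim b$. The DERs with $\xi_i(t)\in(\frac12,\frac12+b)+\mathbb Z$ have share at least $b-\delta(t)$.

Suppose that one of them has $\xi_i(t)<\frac12$. Then $\xi_i(t)<b-\frac12$, so it is on by (2). By (8) it has just crossed a negative half-integer upward, and $(N_i)_-$ has dropped by at least one. No $(N_k)_-$ increases when $\tau>0$, so such DERs have share at most $|\Delta M_-(t)|$.

The remaining ones form a set $\mathcal I$ of share at least $b-E(t)$, on which $N_i(t)\ge1$. This proves the first inequality in (12).

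The second is trivial if $\Gamma\tau(t+1)>\kappa$. Otherwise every DER that is on in period $t+1$ has

$$\xi_i(t+1)\le\tfrac12+\Gamma\tau_+(t+1)\le\tfrac12+\kappa,$$

and hence $\xi_i(t)\le\frac12$ by (8). So all DERs in $\mathcal I$ are off in period $t+1$. Each moves down by at least $\kappa\ge b$, which lowers $(N_i)_+$ by at least one. A DER whose $(N_i)_+$ increases is on, lands in $(\frac12,\frac12+\Gamma\tau_+(t+1)]$, and gains exactly one. Thus

$$\Delta M_+(t+1)\le-(b-E(t))+\Gamma\tau_+(t+1)+\delta(t+1),$$

which proves the second inequality.

Iterating it at most $J$ times gives $\tau^*_\pm\lesssim\tau_\pm+E^*$. By (11), and since one of $\tau_\pm$ is zero,

$$M\lesssim|\tau|+E^*,\qquad \min\{M_+,M_-\}\lesssim E^* .\tag{13}$$

*Step 3: the factor $K$.* Suppose that $W(t)\ge0$. Then $M_-\le M_++\delta$, so $M_-\lesssim E^*$ by (13). Hence also $M_-(t-1)\le M_-(t)+E(t)\lesssim E^*(t)$. By (4) and (12), $K(g-s^*)_+\le\tau_-\lesssim E^*$. Moreover, (5) and (9) give

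$$\Delta|W|\le\Delta W\le-|g-s^*|+2(g-s^*)_++p+\epsilon\big(M_-(t-1)+\delta(t-1)\big).$$

Multiplying by $K$ and using $K\epsilon\le1$, we get

$$K|g-s^*|\le-K\Delta|W|+CE^*+Kp .$$

By symmetry this also holds when $W(t)<0$. Averaging gives $\langle(1+K)|g-s^*|\rangle\lesssim\langle E\rangle+Kp$.

Finally, (4) and $|\tau|\le A$ imply $|\tau|\lesssim(1+K)|g-s^*|$. The lemma follows from $|s-g|\le p$, (13) and Lemma 2. ∎

### C. Diverse Populations

We use the Erdős–Turán inequality [14, Ch. 2, Thm. 2.5]. For nonnegative weights of total at most one and any integer $q\ge1$, the discrepancy is at most an absolute constant times

$$\frac1q+\sum_{j=1}^q\frac1j\Big|\sum_i\omega_i\mathrm e(jz_i)\Big|.\tag{14}$$

The weighted form follows from the usual one by repeating points, rescaling and taking limits. We take $q=\lfloor\sqrt n\rfloor$ and write $\ell=1+\log n$. Note also that moving every point by at most $\eta$ changes the discrepancy by at most $2\eta$.

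**Lemma 4.** *If the population is $n$-diverse, then*

$$\langle\delta\rangle\lesssim\ell^{3/2}n^{-1/2}+\big(\ell n^{-1/2}\langle M\rangle\big)^{1/2}.$$

*Proof.* For $1\le j\le q$, $\alpha>0$ and $z\in\mathbb R$, we have

$$\sum_ip_i\min\Big\{1,\frac{\alpha\epsilon}{\|jw_i-z\|}\Big\}\lesssim\frac{1+\alpha\ell}{n},\tag{15}$$

where the minimum is 1 if the denominator vanishes. Indeed, for each integer $0\le k\le n$, the DERs with $\|jw_i-z\|\in[k\epsilon,(k+1)\epsilon)$ have share at most $2/n$. The remaining DERs contribute at most $\alpha/n$.

*Step 1: approximation by rotations.* Divide time into blocks of length $L=\lceil1/(\epsilon\sqrt n)\rceil$, starting at $t=0$. In the block starting at $t_0$, put $\phi_i(t)=\xi_i(t_0)-(t-t_0)w_i$. Since $u_i$ is an integer, (1) gives

$$\|\xi_i(t)-\phi_i(t)\|\le A\epsilon L\lesssim n^{-1/2}.\tag{16}$$

Moreover,

$$\phi_i(t+1)\equiv\phi_i(t)-w_i-\zeta_i(t)\pmod 1 .$$

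Here $\zeta_i(t)=0$ except in the last period of a block, where it equals $\epsilon_i$ times the sum of $\xi_i=N_i+\psi_i$ over that block.

*Step 2: the corrections are small on average.* Apply Koksma's inequality to the $L$ phases of one DER in one block. By (16), (14) and the formula for a geometric sum, the block average of $\psi_i$ has modulus at most $CD_i$, where

$$D_i=n^{-1/2}+\sum_{j=1}^q\frac1j\min\Big\{1,\frac1{L\|jw_i\|}\Big\}.$$

Using (15) with $\alpha=1/(\epsilon L)\le\sqrt n$, we get $\sum_ip_iD_i\lesssim\ell^2n^{-1/2}$. Define

$$\nu_i(T)=\frac1{\epsilon T}\Big(1+\sum_{t=0}^{T-1}|\zeta_i(t)|\Big).$$

It follows that

$$X:=\limsup_{T\to\infty}\sum_ip_i\nu_i(T)\lesssim\langle M\rangle+\ell^2n^{-1/2}.\tag{17}$$

*Step 3: pairs of DERs decorrelate.* Fix $j\le q$ and two DERs $i,k$. Put $f(t)=\mathrm e(j\phi_i(t)-j\phi_k(t))$ and $\vartheta=j(w_i-w_k)$. Then

$$|f(t+1)-\mathrm e(-\vartheta)f(t)|\le2\pi j\big(|\zeta_i(t)|+|\zeta_k(t)|\big).$$

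Summing over $0\le t<T$ and using $|1-\mathrm e(\vartheta)|\ge4\|\vartheta\|$ gives

$$\Big|\frac1T\sum_{t=0}^{T-1}f(t)\Big|\le\min\Big\{1,\frac{2j\epsilon\nu_i(T)}{\|\vartheta\|}\Big\}+\min\Big\{1,\frac{2j\epsilon\nu_k(T)}{\|\vartheta\|}\Big\}.$$

Multiply by $p_ip_k$ and sum over all pairs. Apply (15) to the sum over $k$ in the first term, and to the sum over $i$ in the second. For any weights $0\le\omega_i\le p_i$, this yields

$$\Big\langle\Big|\sum_i\omega_i\mathrm e(j\phi_i)\Big|^2\Big\rangle\lesssim\frac{1+j\ell X}{n}.$$

By (14), (16) and the Cauchy–Schwarz inequality,

$$\langle\delta\rangle\lesssim n^{-1/2}+\sum_{j=1}^q\frac{1+\sqrt{j\ell X}}{j\sqrt n}\lesssim\ell n^{-1/2}+\big(\ell n^{-1/2}X\big)^{1/2}.$$

Inserting (17) completes the proof. ∎

The price feedback enters Lemma 4 only through a square root. This allows us to close the loop without requiring $K$ to be small.

**Theorem 1.** *Suppose that Assumption 1 holds and the population is $n$-diverse. Then every trajectory of (1)–(3), from every initial state, satisfies*

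$$\mathcal V\le C\left(\frac{(1+\log n)^{3/2}}{\sqrt n}+Kp\right),$$

*where $C$ depends only on $\kappa$ and $\Gamma$.*

*Proof.* Lemmas 3 and 4, with $\epsilon+p\le3/n$, give

$$\mathcal V+\langle M\rangle\le C\big(\ell^{3/2}n^{-1/2}+Kp\big)+C\big(\ell n^{-1/2}\langle M\rangle\big)^{1/2}.$$

The last term is at most $\langle M\rangle+C^2\ell n^{-1/2}$. Since $\langle M\rangle$ is finite by Lemma 1, it cancels. ∎

**Remark 1.** The initial state is arbitrary, so the theorem covers a population that has been synchronized by an earlier change of the base price, as in [5]. It bounds long-run averages, and does not exclude a large transient or rare spikes. The term $Kp$ is the price effect of rounding one bid.

### D. Lower Bounds

Group the DERs into classes of equal duty cycle. Let $\mu_1,\mu_2,\dots$ be the shares of the classes, and put $\sigma=(\sum_k\mu_k^2)^{1/2}$.

**Theorem 2.** *Suppose that Assumption 1 holds and all DERs are lossless. Then there is an initial state from which every trajectory satisfies $\mathcal V\ge c\sigma$, where $c>0$ depends only on $\kappa$ and $\Gamma$.*

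*Proof.* Give all DERs of a class the same initial state, uniform on $[-\frac12,\frac12]$ and independent across classes. Whatever the prices are, $\xi_i(t)\equiv\xi_i(0)-tw_i\pmod1$. So at each time the phases of the classes are independent and uniform. Almost surely no phase ever equals $\frac12$, and then $\Psi(t)$ is determined by the initial state.

The increment $\Delta\psi_i$ equals $1-w_i$ with probability $w_i$, and $-w_i$ otherwise. It has mean zero, modulus at most one, and variance at least $\kappa$. Hence $\mathbb E(\Delta\Psi)^2\ge\kappa\sigma^2$ and $\mathbb E(\Delta\Psi)^4\le3\sigma^4$. Hölder's inequality gives

$$\mathbb E|\Delta\Psi|\ge\kappa^{3/2}\sigma/\sqrt3 .\tag{18}$$

Let $Z_t(b)$ be the share of DERs whose phase is within distance $b$ of $\frac12$. Fix $b_0\in(0,\frac14]$, and put

$$b_k=2^{-k}b_0,\qquad Y(t)=\sum_{k\ge0}|Z_t(b_k)-2b_k| .$$

The variable $Z_t(b_k)$ has mean $2b_k$ and variance at most $2b_k\sigma^2$. So $\mathbb EY(t)\le5\sigma\sqrt{b_0}$.

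For every $b\ge0$ we have $Z_t(b)\le b/b_0+Y(t)$. This is trivial for $b\ge b_0$. For $0<b<b_0$ it follows by choosing $b_k\in[b,2b)$, and for $b=0$ by taking a limit.

By (5), $|\Delta\Psi|\le|s-s^*|+M(t)+M(t-1)$. By (10), $M(t)\le(A+1)Z_t(\Gamma\max\{\tau_+^*,\tau_-^*\})$ for large $t$. Therefore

$$\Big\langle|\Delta\Psi(t)|-(A+1)\big(Y(t)+Y(t-1)\big)\Big\rangle\le C\mathcal V/b_0 .$$

The left side depends only on the initial state, and the averaged sequence is at most one. By the reverse Fatou lemma and (18), its expectation is at least

$$\big(\kappa^{3/2}/\sqrt3-10(A+1)\sqrt{b_0}\big)\sigma .$$

Choose $b_0=b_0(\kappa,\Gamma)$ so that this is positive. Some initial state attains at least the expectation, which proves the theorem. ∎

**Corollary 1.** *Under Assumption 1, let $Q$ be the largest share of DERs whose duty cycles lie in a closed interval of length $\epsilon$. Then*

$$\mathcal V\lesssim Q^{1/3}\big(1+\log(1/Q)\big)^{3/2}+Kp .$$

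*Consider also a sequence of lossless markets satisfying Assumption 1 with common $\kappa,\Gamma$ and with $Kp\to0$. The supremum of $\mathcal V$ over trajectories tends to zero if and only if the share of the largest class tends to zero.*

*Proof.* The preimage of an arc of length $\epsilon$ under multiplication by $j$ consists of $j$ arcs of length $\epsilon/j$. It therefore carries a share of at most $jQ$. So the population is $Q^{-2/3}$-diverse, and Theorem 1 applies. For lossless DERs we may take $\epsilon$ so small that $Q=\max_k\mu_k$, which gives sufficiency. Necessity follows from Theorem 2 and $\sigma\ge\max_k\mu_k$. ∎

With dissipation, distinct duty cycles are no longer enough. The reason is the mode locking known for leaky sigma-delta modulators [12].

**Proposition 1.** *Under Assumption 1, let $F=\infty$ and $\Gamma K\le1/8$. Consider the DERs with $\epsilon_i>0$ and $|w_i-\frac12|\le\epsilon_i/16$, and let $\mu$ be their share. They can be initialized so that they alternate between on and off in unison forever. If $\mu=1$, then $s(t)$ alternates between 1 and 0. If $K=0$, then some trajectory has $\mathcal V\ge\mu/2$.*

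*Proof.* By (3), $|h_i(\tau)|\le\Gamma K\le\frac18$. Under alternating inputs, (1) has the periodic orbit

$$\xi_i^\pm=\frac{1/2-w_i}{\epsilon_i}\pm\frac1{2(1+a_i)},\qquad |\xi_i^\pm|\le\frac1{16}+\frac4{15}<\frac38 .$$

Switching off at $\xi_i^-$ would lead to the state $\xi_i^+-1<-\frac58$. Switching on at $\xi_i^+$ would lead to $\xi_i^-+1>\frac58$. Both violate (2). So these DERs follow the orbit in unison if all start at $\xi_i^+$, or all start at $\xi_i^-$.

If $K=0$, then $\tau=0$, and the other DERs can follow the same trajectories in both cases. The two values of $s(t)$ differ by $\mu$ in every period, so the two volatilities sum to at least $\mu$. ∎

## IV. Examples

This section applies the results to two families of populations. The constants in our proofs are large, so the examples describe scaling and are not numerical certificates.

### A. Evenly Spaced Duty Cycles

Let $n$ be a positive integer, and choose a prime $D\in(4n,8n)$. Take $n$ lossless classes of equal share, whose duty cycles are distinct multiples of $1/D$ in $[\frac14,\frac34]$. For $j\le\sqrt n$, multiplication by $j$ keeps these values distinct modulo one. So the population is $n$-diverse whenever $\epsilon\le1/(8n)$.

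Given any $K\ge0$, take $\epsilon$ and the individual DERs small enough that Assumption 1 holds and $Kp\le n^{-1/2}$. Theorems 1 and 2 give

$$\frac c{\sqrt n}\le\sup\mathcal V\le\frac{C(1+\log n)^{3/2}}{\sqrt n},$$

where the supremum is over trajectories. Since $|\tau|\lesssim(1+K)(|s-s^*|+p)$ for large $t$, the worst-case mean power deviation is at least $c/((1+K)\sqrt n)$ once $p$ is small enough. Thus Theorem 1 is sharp up to the logarithm at every gain. Adding more DERs to the same classes does not remove this volatility.

### B. Random Duty Cycles

Take $m$ DERs of equal size satisfying Assumption 1. Let their duty cycles be independent, with densities at most $B$. With probability at least $1-1/m$, the population is $n$-diverse for

$$\frac1n=\min\Big\{1,\ 6B\epsilon+\frac{1+3\log_2m}{m}\Big\}.$$

To see this, note that $jw_i \bmod 1$ also has density at most $B$. It suffices to check the arcs that start at one of the points $jw_i$. Given $w_i$, the number of other points in this arc is a sum of independent indicators with mean at most $B\epsilon m$. By the Chernoff bound, it reaches $6B\epsilon m+3\log_2m$ with probability at most $m^{-3}$. A union bound over $i,j\le m$ proves the claim.

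Apart from logarithms and the rounding term $K/m$, the volatility is therefore $O(\sqrt{B\epsilon+1/m})$, simultaneously for all initial states.

A term depending on $\epsilon$ is unavoidable. Let $K=0$, $F=\infty$ and $\epsilon_i=\epsilon$, and let the duty cycles be uniform on $[\frac14,\frac34]$. In Proposition 1, $\mu\to\epsilon/4$ as $m\to\infty$. With probability tending to one,

$$\epsilon/9\le\sup\mathcal V\le C\sqrt\epsilon\,\log^{3/2}(1/\epsilon).$$

We have not determined the exact exponent of $\epsilon$ for this population.

## V. Conclusions and Future Work

This paper analyzed a repeated electricity auction with finitely many on/off DERs, without relaxing the switching decisions or adding noise. Under Assumption 1, the long-run volatility from any initial state is at most of order $n^{-1/2}$, up to a logarithm and a rounding term. Here $n$ is the diversity of the duty cycles at the resolution of the dissipation rate. Lossless populations attain this order, and dissipative DERs whose duty cycles are closer than that resolution can stay synchronized.

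Lockout, hard state limits and persistently varying base prices remain to be treated. It is also open whether the logarithm can be removed, and what the exact dependence on $\epsilon$ is for smoothly distributed duty cycles.

## References

[1] J. C. Fuller, K. P. Schneider and D. Chassin, "Analysis of residential demand response and double-auction markets," *IEEE PES General Meeting*, 2011.

[2] S. Li, W. Zhang, J. Lian and K. Kalsi, "Market-based coordination of thermostatically controlled loads, Part I: A mechanism design formulation," *IEEE Trans. Power Systems*, vol. 31, 2016.

[3] M. Roozbehani, M. A. Dahleh and S. K. Mitter, "Volatility of power grids under real-time pricing," *IEEE Trans. Power Systems*, vol. 27, 2012.

[4] L. Zhao and W. Zhang, "Stability analysis of multi-period electricity market with heterogeneous dynamic assets," arXiv:1703.10267, 2017.

[5] M. S. Nazir and I. A. Hiskens, "Load synchronization and sustained oscillations induced by transactive control," arXiv:1702.04863, 2017.

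[6] M. S. Nazir and I. A. Hiskens, "A dynamical systems approach to modeling and analysis of transactive energy coordination," arXiv:1810.01585, 2018.

[7] D. Métivier, I. Luchnikov and M. Chertkov, "Power of ensemble diversity and randomization for energy aggregation," arXiv:1808.09555, 2018.

[8] A. Kasis and I. Lestas, "Frequency regulation with thermostatically controlled loads: aggregation of dynamics and synchronization," arXiv:2002.06649, 2020.

[9] H. Dietert, "Stability and bifurcation for the Kuramoto model," *J. Math. Pures Appl.*, vol. 105, 2016.

[10] D. J. Mar, C. C. Chow, W. Gerstner, R. W. Adams and J. J. Collins, "Noise shaping in populations of coupled model neurons," *Proc. Natl. Acad. Sci. USA*, vol. 96, 1999.

[11] R. M. Gray, "Spectral analysis of quantization noise in a single-loop sigma-delta modulator with dc input," *IEEE Trans. Communications*, vol. 37, 1989.

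[12] O. Feely and L. O. Chua, "The effect of integrator leak in Σ-Δ modulation," *IEEE Trans. Circuits and Systems*, vol. 38, 1991.

[13] L. Tassiulas and A. Ephremides, "Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks," *IEEE Trans. Automatic Control*, vol. 37, 1992.

[14] L. Kuipers and H. Niederreiter, *Uniform Distribution of Sequences*. Wiley, 1974.

[15] M. G. Crandall and L. Tartar, "Some relations between nonexpansive and order preserving mappings," *Proc. Amer. Math. Soc.*, vol. 78, 1980.
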